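\documentclass[a4paper,11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dir}{\operatorname{dir}}
\newcommand{\lin}{\mathrm{lin}}

\newtheorem{defn}{Definition}[section]
\newtheorem{lem}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{kor}[defn]{Corollary}
\newtheorem*{remark}{Remark}

\title{Energy bounds alone do not control the model reduction error of bilinear systems with bounded controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balancing methods for bilinear systems are usually justified by bounds on the reachability and observability energy. For controls of bounded amplitude, Redmann's type II Gramians give such bounds globally, together with an $\mathcal H_\infty$-error bound. We show that the error bound is lost if the Gramians are replaced by sharper matrices satisfying the same energy bounds, and that changing the reduction method does not restore it. For every odd $n\geq3$ we construct single-input single-output systems of order $n$ that satisfy the type II assumptions. Up to an arbitrarily small relative error, they reach the same states with the same energy, and have the same free responses, as linear systems whose Hankel singular values are arbitrarily close to $1,0,\ldots,0$. Yet every locally Lipschitz model of order $n-1$, even a nonlinear and time-varying one, has error gain at least $1/100$. We also identify the missing factor. Every bilinear system that is exponentially stable uniformly in the admissible controls has a nonlinear model of order $r$ with error gain at most $8\kappa s_{r+1}$, where $s_{r+1}$ is the first neglected singular value of the energy bounds and $\kappa$ is a stiffness ratio. For every $r\geq2$, multi-input examples with arbitrarily large $\kappa$ show that this is sharp up to an absolute constant.
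\end{abstract}
\textbf{Keywords:} Model order reduction, bilinear systems, energy functionals, lower bound, Borsuk--Ulam theorem.

\noindent\textbf{MSC classification:} 93A15, 93B05, 93B07, 93B11, 93C10.

\section{Introduction}

Model order reduction by balancing rests on the principle that states which are hard to reach and hard to observe can be removed \cite{moore}. For stable linear systems this principle is a theorem. The Gramians describe the reachability and observability energy exactly, and balanced truncation (BT) yields a reduced order model (ROM) whose $\mathcal H_\infty$-error is at most twice the sum of the neglected Hankel singular values (HSVs) \cite{enns,glover}. Energy functionals are also the starting point of nonlinear balancing, see \cite{scherpen} and the recent account in \cite{corbinkramer}. An error bound is known for an incremental variant, under structural conditions on the functionals \cite{besselink}.\medskip

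For bilinear systems, local energy bounds were obtained from the type I Gramians \cite{bennerdamm,graymesko} and sharpened by means of truncated Gramians \cite{truncated}. Redmann \cite{type2} introduced type II Gramians, which depend on a bound $k$ for the amplitude of the control. He proved that they give global energy bounds and that BT based on them obeys the same error bound as in the linear case. Later energy and error bounds allow unbounded controls at the cost of a factor that is exponential in the control energy \cite{redmannenergy,redmannh2}. A different kind of error bound is given in \cite{beckerhartmann}. On the negative side, type I BT of stochastic systems has no $\mathcal H_\infty$-error bound of the linear kind \cite{bennerdammcruz}, but that result concerns one particular method.\medskip

The type II Gramians may overestimate the energies considerably. It is therefore natural to try to improve the error bound in \cite{type2} by using the best matrices for which the global energy bounds hold, if necessary with a better ROM than the truncated one. We determine how far this is possible. Section \ref{sec:setting} fixes the setting. Section \ref{sec:lower} proves a lower bound that applies to all locally Lipschitz ROMs, bilinear or not. Section \ref{sec:example} contains the main example. It satisfies the assumptions of \cite{type2}, and its energies are almost those of a linear system for which one state suffices, but not a single state can be removed without a fixed error. In Section \ref{sec:stiff} we show that, for uniformly exponentially stable systems, energy bounds do yield an error bound once they are multiplied by a stiffness ratio. For reduced orders $r\geq2$ the dependence on this ratio is optimal. We are not aware of an earlier lower bound for nonlinear ROMs that exceeds the singular values of the energy bounds by an unbounded factor.\medskip

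Several ingredients are classical. The Borsuk--Ulam theorem is the standard tool for lower bounds in continuous nonlinear approximation \cite{devore}. Here a single application is provably insufficient, and we apply it repeatedly along two trajectories. That fast oscillations of a control can cause a slow drift is well known from averaging theory \cite{kurzweil}. The ROM in Section \ref{sec:stiff} combines the available storage of Willems \cite{willems} with the idea of closing a system of moments by minimising a convex function \cite{levermore}.

\section{Setting and energy pairs}\label{sec:setting}

We study the system
\begin{align}\label{sys}
\dot x(t)=Ax(t)+Bu(t)+\sum_{i=1}^mN_ix(t)u_i(t),\qquad y(t)=Cx(t),\qquad t\geq0,
\end{align}
where $x(t)\in\R^n$ and $A$ is Hurwitz. The Euclidean norm and the spectral norm are denoted by $|\cdot|$. For $X>0$ we set $|x|_X=(x^TXx)^{1/2}$ and use the same symbol for the induced matrix norm. Moreover, $\|u\|_{L^2_T}^2=\int_0^T|u(t)|^2dt$. We fix $k>0$ and call a measurable control \emph{admissible} if $|u(t)|\leq k$ for all $t$.

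The solution with initial state $x_0$ is $x(t,x_0,u)$, and $y$ always refers to $x_0=0$. We write $A_v=A+\sum_iv_iN_i$ for $v\in\R^m$, and $\Phi_u(t,s)$ for the transition matrix of $\dot x=A_{u(t)}x$. The \emph{linear part} of (\ref{sys}) is obtained by setting all $N_i=0$. Its solution from zero is $x_\lin(t,u)$, and its Gramians are $P_0$ and $Q_0$.

\paragraph{Energy pairs}
The following definition isolates the global energy bounds of \cite{type2}.
\begin{defn}
Two positive definite matrices $P,Q$ form an energy pair if, for all admissible $u$, all $t\geq0$ and all $x_0\in\R^n$,
\begin{align}\label{reach}
|x(t,0,u)|_{P^{-1}}&\leq\|u\|_{L^2_t},\\ \label{obs}
\|C\Phi_u(\cdot,0)x_0\|_{L^2(0,\infty)}&\leq|x_0|_Q.
\end{align}
The singular values $s_1\geq\ldots\geq s_n$ of the pair are the square roots of the eigenvalues of $PQ$.
\end{defn}
The free response in (\ref{obs}) is the output for $B=0$. It is also the difference of the outputs for two initial states that differ by $x_0$. Every energy pair satisfies
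\begin{align}\label{minimal}
P\geq P_0,\qquad Q\geq Q_0.
\end{align}
To see this, take $u=0$ in (\ref{obs}). In (\ref{reach}), take $u=\eta v$ for a bounded function $v$, divide by $\eta$ and let $\eta\downarrow0$.

\paragraph{Type II Gramians}
Let $\tilde A=A+\frac{k^2}{2}I$. The standing assumption of \cite{type2} is
\begin{align}\label{ms}
\sigma\Big(I\otimes\tilde A+\tilde A\otimes I+\sum_{i=1}^mN_i\otimes N_i\Big)\subset\mathbb C_-.
\end{align}
It ensures the existence of type II Gramians, that is, of $P>0$ and $Q\geq0$ with
\begin{align*}
\tilde A^TP^{-1}+P^{-1}\tilde A+\sum_{i=1}^mN_i^TP^{-1}N_i&\leq-P^{-1}BB^TP^{-1},\\
\tilde A^TQ+Q\tilde A+\sum_{i=1}^mN_i^TQN_i&=-C^TC.
\end{align*}
\begin{thm}[{\cite[Sections 2 and 4]{type2}}]\label{thm:redmann}
Let (\ref{ms}) hold and let $P,Q>0$ be type II Gramians. Then they form an energy pair. If $\sigma_1\geq\ldots\geq\sigma_n$ are its singular values, the output $y_r$ of the balanced truncation of order $r$ satisfies
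\begin{align*}
\|y-y_r\|_{L^2_T}\leq2(\sigma_{r+1}+\ldots+\sigma_n)\|u\|_{L^2_T}
\end{align*}
for zero initial states, all admissible $u$ and all $T>0$.
\end{thm}
In our examples $A$ is block diagonal and the $N_i$ are strictly block triangular with respect to the same ordering. The matrix in (\ref{ms}) is then block triangular, and (\ref{ms}) just says that $\tilde A$ is Hurwitz.

\paragraph{Reduced order models}
By a ROM of order $r$ we mean any system
\begin{align}\label{rom}
\dot x_r(t)=f(t,x_r(t),u(t)),\qquad y_r(t)=h(t,x_r(t),u(t)),\qquad x_r(t)\in\R^r,
\end{align}
with a fixed initial state. We assume that $h$ is Borel measurable, that $f$ is continuous and Lipschitz in $x_r$ on compact sets, and that the solution exists on $[0,\infty)$ for every admissible control. By Gronwall's inequality, $x_r(t)$ then depends continuously on the admissible control with respect to the $L^1(0,t)$-norm.

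The \emph{error gain} of the ROM is the smallest $\gamma\in[0,\infty]$ such that $\|y-y_r\|_{L^2_T}\leq\gamma\|u\|_{L^2_T}$ for all admissible $u$ and all $T>0$. We denote by $\E_r$ the infimum of the error gains of all ROMs of order at most $r$.

It suffices to construct examples for $k=1$. Indeed, the system $(k^2A,kB,kC,kN_i)$ with control $ku(k^2t)$ has the state $x(k^2t)$ and the output $ky(k^2t)$. This substitution turns the control bound $1$ into $k$. It preserves the energies, the Gramians, condition (\ref{ms}) and $\E_r$.

\section{A lower bound for nonlinear reduced order models}\label{sec:lower}

In this section $k=1$. We consider a fast linear filter that remembers the recent control, and a slow state that accumulates the correlation between this memory and the present control.

\begin{defn}
A pair $F\in\R^{d\times d}$, $G\in\R^{d\times m}$ is called a memory if $F+F^T=-GG^T$, $|\ee^F|\leq\frac12$ and
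\begin{align}\label{memory}
\int_0^1|G^T\ee^{Ft}p|\,dt\geq\frac{|p|}{2},\qquad\int_0^1|G^T\ee^{F^Tt}p|\,dt\geq\frac{|p|}2\qquad\text{for all }p\in\R^d.
\end{align}
\end{defn}
With $m=d$ inputs, $F=-I$ and $G=\sqrt2I$ form a memory. A bank of oscillators achieves the same constants with one input.

\begin{lem}\label{lem:memory}
For every even $d\geq2$ there are a memory $(F,g)$ with $m=1$ and a vector $\zeta_*\in\R^d$ such that
\begin{align}\label{dc}
F\zeta_*=-g,\qquad F^T\zeta_*=g,\qquad g^T\zeta_*=0,\qquad|\zeta_*|\leq\tfrac1{100}.
\end{align}
\end{lem}
\begin{proof}
Let $J$ be block diagonal with the blocks $4^j\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, $j=1,\ldots,d/2$. For a large number $\Omega$ we set
\begin{align*}
g=2(1,0,\ldots,1,0)^T,\qquad F=\Omega J-\tfrac12gg^T,\qquad\zeta_*=-(\Omega J)^{-1}g.
\end{align*}
Since $J$ is skew-symmetric, we have $F+F^T=-gg^T$, and (\ref{dc}) holds for large $\Omega$.

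The function $M(s)=\frac12\ee^{-Js}gg^T\ee^{Js}$ is $2\pi$-periodic with mean $I$. The matrix $Z(t)=\ee^t\ee^{-\Omega Jt}\ee^{Ft}$ solves $\dot Z=(I-M(\Omega t))Z$, $Z(0)=I$. On $[0,1]$ both $Z$ and $\dot Z$ are bounded independently of $\Omega$, and $I-M(\Omega t)$ has a primitive of size $O(1/\Omega)$. Integration by parts gives $Z=I+O(1/\Omega)$, so that
\begin{align}\label{averaging}
\ee^{Ft}=\ee^{-t}\ee^{\Omega Jt}+O(1/\Omega),\qquad t\in[0,1].
\end{align}
In particular $|\ee^F|\leq\frac12$ for large $\Omega$.

Let $|p|=1$. Then $\varphi(s):=\frac12g^T\ee^{Js}p=\sum_j\rho_j\cos(4^js+\beta_j)$ with $\sum_j\rho_j^2=1$. A sum of four signed powers of $4$ vanishes only if the terms cancel in pairs. Writing $\langle\cdot\rangle$ for the mean over a period, we obtain
\begin{align*}
\langle\varphi^2\rangle=\frac12,\qquad\langle\varphi^4\rangle=\frac38\sum_j\rho_j^4+\frac32\sum_{i<j}\rho_i^2\rho_j^2\leq\frac34.
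\end{align*}
H\"older's inequality yields $\langle|\varphi|\rangle\geq\langle\varphi^2\rangle^{3/2}\langle\varphi^4\rangle^{-1/2}\geq1/\sqrt6$. By (\ref{averaging}), the two integrals in (\ref{memory}) are equal to
\begin{align*}
\int_0^12\ee^{-t}|\varphi(\pm\Omega t)|\,dt+O(1/\Omega)=2(1-\ee^{-1})\langle|\varphi|\rangle+O(1/\Omega),
\end{align*}
uniformly in $p$. As $2(1-\ee^{-1})/\sqrt6>0.51$, this proves (\ref{memory}) for large $\Omega$.
\end{proof}

Given a memory, $\alpha\in\{0,1\}$ and $\lambda\geq10^5$, we consider the bilinear system
\begin{equation}\label{core}
\begin{aligned}
\dot\zeta&=\lambda(F\zeta+Gu),&\qquad w&=G^T\zeta,&\qquad\zeta(0)&=0,\\
\dot\xi&=-2\xi+2q,&q&=\alpha u_1+\tfrac14u^Tw,&\xi(0)&=0.
\end{aligned}
\end{equation}
From $F+F^T=-GG^T$ we get
\begin{align}\label{balance}
\frac1\lambda\frac{d}{dt}|\zeta|^2=2u^Tw-|w|^2=|u|^2-|w-u|^2.
\end{align}
For every admissible control and every interval $\mathcal I$ of length $\Delta\geq2/\lambda$, this implies
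\begin{align}\label{basic}
|\zeta(t)|\leq2,\qquad\|w\|_{L^2_T}\leq2\|u\|_{L^2_T},\qquad\int_{\mathcal I}|q|\,dt\leq2\Delta.
\end{align}
Indeed, during a time $1/\lambda$ the free motion of $\zeta$ is at least halved, and by (\ref{balance}) the control contributes a vector of norm at most $1$. This gives the first bound. The second follows from $\|w-u\|_{L^2_T}\leq\|u\|_{L^2_T}$. For the third, $\int_{\mathcal I}|w-u|^2dt\leq\Delta+4/\lambda\leq3\Delta$ shows that $\int_{\mathcal I}|u^Tw|\,dt\leq3\Delta$.

\begin{prop}\label{prop:lower}
Consider (\ref{core}) in one of the following cases:
\begin{itemize}
\item[(i)] $\alpha=0$, $(F,G)$ is any memory and $r\leq d-1$;
\item[(ii)] $\alpha=1$, $(F,G)=(F,g)$ is as in Lemma \ref{lem:memory} and $r\leq d$.
\end{itemize}
Then for every ROM of order $r$ there is an admissible control with
\begin{align*}
\limsup_{T\to\infty}\frac1{\sqrt T}\|2\xi-y_r\|_{L^2_T}\geq\frac1{75}.
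\end{align*}
\end{prop}
\begin{proof}
We divide $[0,\infty)$ into blocks of length $2/\lambda$. Block by block, we construct two admissible controls $u^+$ and $u^-$, and we mark all associated quantities by $\pm$. They will have two properties:
\begin{itemize}
\item[(A)] On the second half of each block, $u^+=u^-$ and $x_r^+=x_r^-$.
\item[(B)] The integral of $q^+-q^-$ over each block is at least $\frac1{25\lambda}$.
\end{itemize}
Suppose that the controls are defined up to the beginning of a block. At this time the two ROM states coincide, whereas the filter states are some vectors $\zeta^\pm_0$ with $|\zeta_0^\pm|\leq2$. In Steps 1--3 we rescale time so that the block is $[0,2]$ and the filter is $\dot\zeta=F\zeta+Gu$.\smallskip

\emph{Step 1: two controls that the ROM confuses.}
Let $\dir(z)=z/|z|$ for $z\neq0$ and $\dir(0)=0$. For $c\in\R$ and $p\in\R^d$ with $|c|+|p|=1$ we define
\begin{align*}
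v_{c,p}(t)=c+|p|\dir\big(G^T\ee^{F^T(1-t)}p\big),\qquad t\in[0,1].
\end{align*}
In case (i) we only allow $c=0$. The parameters thus form a sphere of dimension $d-1$ in case (i) and of dimension $d$ in case (ii). The functions $v_{c,p}$ are admissible and odd in $(c,p)$. They depend continuously on $(c,p)$ in $L^1$ by dominated convergence, because for $p\neq0$ the argument of $\dir$ is a nonzero analytic function of $t$.

Hence the ROM state at time $1$ under the control $v_{c,p}$ defines a continuous map from a sphere of dimension at least $r$ to $\R^r$. By the Borsuk--Ulam theorem there is $v=v_{c,p}$ such that $v$ and $-v$ lead to the same ROM state.\smallskip

\emph{Step 2: reading the memory.}
We set
\begin{align*}
\zeta_v=\int_0^1\ee^{F(1-t)}Gv(t)\,dt,\qquad\tilde v(t)=\dir(G^T\ee^{Ft}\zeta_v).
\end{align*}
For signs $a,b\in\{-1,1\}$, let $u^\pm(t)=\pm av(t)$ on $[0,1)$ and $u^\pm(t)=b\tilde v(t-1)$ on $[1,2)$. Property (A) holds for all four choices of signs.

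We expand $\int_0^2q^\pm dt$ by the variation of constants formula. The terms that are quadratic in $v$ or quadratic in $\tilde v$ are the same for both controls and cancel in the difference. What remains is
\begin{align}\label{signs}
\int_0^2(q^+-q^-)\,dt=a\,\ell(v)+b\,\tilde\ell+ab\,\mu,
\end{align}
where $\tilde\ell=\frac14\int_0^1\tilde v^TG^T\ee^{F(t+1)}(\zeta_0^+-\zeta_0^-)\,dt$ and
\begin{align*}
\ell(v)&=\int_0^1\Big(2\alpha v_1+\tfrac14v^TG^T\ee^{Ft}(\zeta_0^++\zeta_0^-)\Big)dt,&
\mu&=\frac12\int_0^1|G^T\ee^{Ft}\zeta_v|\,dt\geq\frac{|\zeta_v|}4.
\end{align*}
The average of (\ref{signs}) over the two choices with $a=b$ is $\mu$. If $a$ is the sign of $\ell(v)$, the average over $b=\pm1$ is $|\ell(v)|$. We can therefore fix $a$ and $b$ such that (\ref{signs}) is at least $\max\{|\ell(v)|,\mu\}$.\smallskip

\emph{Step 3: the gain per block.}
In case (i) we have $|p|=1$, and (\ref{memory}) gives $|\zeta_v|\geq p^T\zeta_v\geq\frac12$. Hence $\mu\geq\frac18$.

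In case (ii), (\ref{dc}) shows that the vectors
\begin{align*}
\int_0^1\ee^{Ft}g\,dt=(I-\ee^F)\zeta_*,\qquad\int_0^1\ee^{F^Tt}g\,dt=(\ee^{F^T}-I)\zeta_*
\end{align*}
have norm at most $0.015$. Together with (\ref{memory}), this yields $|\zeta_v|\geq\frac{|p|}2-0.015$, and it yields $\ell(1)\geq1.985$ for the constant function $1$. Identity (\ref{balance}) with $u=0$ gives $\int_0^1|g^T\ee^{Ft}z|\,dt\leq|z|$ for all $z$, so the linear functional $\ell$ has norm at most $3$ on $L^\infty$. Consequently $|\ell(v)|\geq1.985|c|-3|p|$. If $|p|\leq\frac38$, then $|\ell(v)|>0.11$. If $|p|\geq\frac38$, then $\mu>0.043$.

In all cases (\ref{signs}) is at least $\frac1{25}$. In the original time scale this is (B).\smallskip

\emph{Step 4: accumulation.}
Let $D(t)=\int_0^t(q^+-q^-)\,ds$. An interval $[s,t]$ consists of at least $\frac\lambda2(t-s)-2$ full blocks and parts of at most two others. By (\ref{basic}), each of these parts contributes at least $-8/\lambda$. With (B) we obtain
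\begin{align*}
D(t)-D(s)\geq\frac{t-s}{50}-\frac{17}\lambda,\qquad0\leq s\leq t.
\end{align*}
Integration by parts in the solution formula for $\xi$ gives
\begin{align*}
\xi^+(t)-\xi^-(t)=2\ee^{-2t}D(t)+4\int_0^t\ee^{-2(t-s)}\big(D(t)-D(s)\big)\,ds.
\end{align*}
Therefore $\liminf_{t\to\infty}(\xi^+(t)-\xi^-(t))\geq\frac1{50}-\frac{34}\lambda>0.019$. By (A), we have $y_r^+=y_r^-$ on the second half of every block. The triangle inequality on the union of these halves shows that
\begin{align*}
\|2\xi^+-y_r^+\|_{L^2_T}+\|2\xi^--y_r^-\|_{L^2_T}\geq2\cdot0.019\sqrt{T/2}
\end{align*}
for all large $T$. Since $0.019/\sqrt2>\frac1{75}$, one of the controls $u^\pm$ has the required property.
\end{proof}

\section{An irreducible system with the energies of a reducible one}\label{sec:example}

We now show that the effect exploited in Proposition \ref{prop:lower} is almost invisible to the energies. The fast states decay too quickly to be observed through the bilinear term. For moving the slow state, oscillating controls are essentially no cheaper than slowly varying ones.

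\begin{thm}\label{thm:main}
Let $k>0$, $\varepsilon\in(0,1)$ and let $n\geq3$ be odd. There is a system (\ref{sys}) of order $n$ with one input, one output and $N_1$ of rank one, which satisfies (\ref{ms}) and $P_0,Q_0>0$ and has the following properties.
\begin{itemize}
\item[(a)] The HSVs of the linear part satisfy $|\sigma^0_1-1|\leq\varepsilon$ and $\sigma_2^0+\ldots+\sigma_n^0\leq\varepsilon$.
\item[(b)] For all admissible $u$ and all $x_0\in\R^n$,
\begin{align*}
\|C\Phi_u(\cdot,0)x_0-C\ee^{A\,\cdot}x_0\|_{L^2(0,\infty)}\leq\varepsilon|x_0|_{Q_0}.
\end{align*}
\item[(c)] For every admissible $u$ and every $t>0$ there are admissible controls $u',u''$ whose $L^2_t$-norms do not exceed that of $u$, such that
\begin{align*}
|x(t,0,u)-x_\lin(t,u')|_{P_0^{-1}}&\leq\varepsilon\|u\|_{L^2_t},\\
|x(t,0,u'')-x_\lin(t,u)|_{P_0^{-1}}&\leq\varepsilon\|u\|_{L^2_t}.
\end{align*}
\item[(d)] $\E_{n-1}\geq\frac1{100}$.
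\end{itemize}
\end{thm}
\begin{proof}
We may assume that $k=1$. We take (\ref{core}) with $\alpha=1$ and the memory of Lemma \ref{lem:memory} for $d=n-1$. The output is $y=2\xi+\theta w$ with $\theta=\min\{\frac\varepsilon n,\frac1{600}\}$. In the coordinates $x=(\xi,z)$, $z=\zeta/\sqrt\lambda$, the matrices are
\begin{align*}
A=\begin{bmatrix}-2&0\\0&\lambda F\end{bmatrix},\quad
N_1=\begin{bmatrix}0&\frac12\sqrt\lambda\,g^T\\0&0\end{bmatrix},\quad
B=\begin{bmatrix}2\\\sqrt\lambda\,g\end{bmatrix},\quad
C^T=\begin{bmatrix}2\\\theta\sqrt\lambda\,g\end{bmatrix}.
\end{align*}
We keep $F$, $g$ and $\theta$ fixed and prove that every sufficiently large $\lambda$ works. The eigenvalues of $F$ have real part at most $-\ln2$. Hence $A+\frac12I$ is Hurwitz and (\ref{ms}) holds.\smallskip

(a) The diagonal blocks of $P_0$ are $1$ and $I$, and its lower left block is $2\sqrt\lambda(2I-\lambda F)^{-1}g=O(\lambda^{-1/2})$. The same computation applies to $Q_0$. Thus
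\begin{align}\label{limits}
P_0\to I,\qquad Q_0\to\diag(1,\theta^2I)\qquad\text{as }\lambda\to\infty,
\end{align}
and the HSVs converge to $1,\theta,\ldots,\theta$.\smallskip

(b) For $B=0$ and $x_0=(\xi_0,z_0)$, the signal $w(t)=\sqrt\lambda\,g^T\ee^{\lambda Ft}z_0$ does not depend on $u$. From $\int_0^1|g^T\ee^{Ft}z|\,dt\leq|z|$ and $|\ee^F|\leq\frac12$ we get $\|w\|_{L^1(0,\infty)}\leq2|z_0|/\sqrt\lambda$. The difference in (b) is the convolution of $\ee^{-2t}$ with $uw$, so its $L^2$-norm is at most $|z_0|/\sqrt\lambda$. By (\ref{limits}), this is at most $\varepsilon|x_0|_{Q_0}$ for large $\lambda$.\smallskip

(c) Let $E=\|u\|_{L^2_t}$ and $\delta=\varepsilon/2$. By (\ref{limits}) it is enough to bound the Euclidean norms of the two differences by $\delta E$. If $E\leq\delta$, we take $u'=u''=u$. Only the first components differ, and (\ref{basic}) bounds their difference by $\frac12\int_0^t|uw|\,ds\leq E^2\leq\delta E$.

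Now let $E>\delta$. It suffices to make both differences $O(\lambda^{-1/2})$ with an absolute constant. Since $|z|\leq2/\sqrt\lambda$ for all admissible controls, we only need to consider $\xi$. For large $\lambda$ we have $t\geq E^2>\delta^2\geq\lambda^{-1/2}$. We can therefore divide $[0,t]$ into intervals of a common length $\Delta\in[\lambda^{-1/2},2\lambda^{-1/2}]$.

Let $\mathcal I$ be one of them. Denote the means of $u$ and $u^2$ over $\mathcal I$ by $\bar u$ and $S$, so that $\bar u^2\leq S\leq1$. We set $\hat u=u-\bar u$ and $\hat\zeta=\zeta-\bar u\zeta_*$. By (\ref{dc}), we have $\frac{d}{dt}\hat\zeta=\lambda(F\hat\zeta+g\hat u)$ and $w=g^T\hat\zeta$ on $\mathcal I$. As $|\hat\zeta|\leq3$, identity (\ref{balance}) gives
\begin{align*}
\Big|\int_{\mathcal I}(2\hat uw-w^2)\,ds\Big|\leq\frac9\lambda.
\end{align*}
Furthermore, (\ref{dc}) implies $\frac d{dt}\zeta_*^T\zeta=\lambda w$, and hence $|\int_{\mathcal I}w\,ds|\leq\frac{1}{25\lambda}$. Integrating the pointwise inequalities
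\begin{align*}
\tfrac12(2\hat uw-w^2)\leq\hat uw\leq2\hat u^2-\tfrac12(2\hat uw-w^2),
\end{align*}
we arrive at
\begin{align*}
-\frac5\lambda\leq\int_{\mathcal I}uw\,ds\leq2\Delta(S-\bar u^2)+\frac5\lambda.
\end{align*}
Since $q=u+\frac14uw$, there is a number $c_{\mathcal I}$ with
\begin{align}\label{cI}
\bar u\leq c_{\mathcal I}\leq\bar u+\tfrac12(S-\bar u^2),\qquad\Big|\int_{\mathcal I}(q-c_{\mathcal I})\,ds\Big|\leq\frac2\lambda.
\end{align}
The amplitude bound now enters through $\sqrt S+|\bar u|\leq2$, which yields
\begin{align*}
|c_{\mathcal I}|\leq|\bar u|+\tfrac12(\sqrt S+|\bar u|)(\sqrt S-|\bar u|)\leq\sqrt S.
\end{align*}
So the control $u'$ that equals $c_{\mathcal I}$ on each $\mathcal I$ is admissible, and $\|u'\|_{L^2_t}\leq E$.

Let $t_{\mathcal I}$ be the right endpoint of $\mathcal I$. On $\mathcal I$, the kernel $\ee^{-2(t-s)}$ differs from $\ee^{-2(t-t_{\mathcal I})}$ by at most $2\Delta\ee^{-2(t-t_{\mathcal I})}$. Moreover, $\int_{\mathcal I}|q-u'|\,ds\leq3\Delta$ by (\ref{basic}), and $\sum_{\mathcal I}\ee^{-2(t-t_{\mathcal I})}\leq1/\Delta$. Hence
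\begin{align}\label{summation}
|\xi(t,0,u)-\xi_\lin(t,u')|=2\Big|\int_0^t\ee^{-2(t-s)}(q-u')\,ds\Big|\leq\frac2\Delta\Big(\frac2\lambda+6\Delta^2\Big)\leq\frac{28}{\sqrt\lambda}.
\end{align}

Finally, let $u''$ equal $\bar u$ on each $\mathcal I$. This control is admissible and $\|u''\|_{L^2_t}\leq E$. If we apply the above construction to $u''$ with the same partition, then (\ref{cI}) forces $c_{\mathcal I}=\bar u$. Thus $|\xi(t,0,u'')-\xi_\lin(t,u'')|\leq28/\sqrt\lambda$. The estimate in (\ref{summation}) with $u-u''$ in place of $q-u'$ gives $|\xi_\lin(t,u)-\xi_\lin(t,u'')|\leq28/\sqrt\lambda$. This proves (c).\smallskip

(d) Suppose that a ROM of order at most $n-1=d$ has error gain $\gamma$. By (\ref{basic}), every admissible control satisfies $\|2\xi-y_r\|_{L^2_T}\leq(\gamma+2\theta)\sqrt T$. Proposition \ref{prop:lower}(ii) yields $\gamma\geq\frac1{75}-\frac1{300}=\frac1{100}$.
\end{proof}

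The linear part of this system has a ROM of order one with error gain at most $2\varepsilon$. By (b) and (c) the bilinear system has almost the same energies, and by (d) it has no comparable ROM of any order below $n$. For the results of \cite{type2} this has the following consequence.

\begin{kor}\label{cor:main}
For the system in Theorem \ref{thm:main}, the matrices $(1+\varepsilon)^2P_0$ and $(1+\varepsilon)^2Q_0$ form an energy pair with
\begin{align*}
s_1\leq(1+\varepsilon)^2,\qquad s_2+\ldots+s_n\leq2\varepsilon,
\end{align*}
whereas every pair of type II Gramians has $\sigma_n\geq\frac1{200}$.

In particular, let $k>0$, an odd $n\geq3$ and $1\leq r<n$ be fixed. There is no function $\omega$ with $\lim_{s\downarrow0}\omega(s)=0$ such that $\E_r\leq\omega(s_{r+1}+\ldots+s_n)$ holds for all systems of order $n$ satisfying (\ref{ms}) and all their energy pairs with $s_1\leq2$.
\end{kor}
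\begin{proof}
The linear part satisfies $|x_\lin(t,u')|_{P_0^{-1}}\leq\|u'\|_{L^2_t}$ and $\|C\ee^{A\,\cdot}x_0\|_{L^2(0,\infty)}=|x_0|_{Q_0}$. So (c) and (b) give (\ref{reach}) and (\ref{obs}), and $s_i=(1+\varepsilon)\sigma_i^0$. The type II observability Gramian is at least $Q_0>0$, so Theorem \ref{thm:redmann} applies and gives $2\sigma_n\geq\E_{n-1}\geq\frac1{100}$. The last claim follows from $\E_r\geq\E_{n-1}$ by letting $\varepsilon\to0$.
\end{proof}

By (\ref{minimal}), the energy pair in Corollary \ref{cor:main} is optimal up to the factor $(1+\varepsilon)^2$. The type II values $\sigma_2,\ldots,\sigma_n$ exceed its singular values by an arbitrarily large factor. This cannot be repaired, since by (d) the same is true of any other choice of Gramians that comes with an error bound as in Theorem \ref{thm:redmann}.

\begin{remark}
For any energy pair, choose coordinates with $P=I$ and $Q=\diag(s_1^2,\ldots,s_n^2)$. By (\ref{reach}) and (\ref{obs}), deleting the last $n-r$ coordinates at one instant $t$ changes the future output by at most $s_{r+1}\|u\|_{L^2_t}$ in $L^2$. An argument that splits time only once into past and future, as for the Hankel operator, therefore cannot prove (d). A ROM, however, lacks these coordinates at all times, and in the example the resulting errors add up.

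The amplitude bound is essential for (b), because short pulses of large amplitude can read the fast states. The theorem makes no claim about observability energies that are maximised over an $L^2$-ball of controls, as in \cite{graymesko}.
\end{remark}

\section{Sharp $\mathcal H_\infty$-error bound for energy pairs}\label{sec:stiff}

The remark suggests that $s_{r+1}$ has to be multiplied by the number of fast time steps within the memory span of the system. For an energy pair $(P,Q)$ we set
\begin{align*}
\Lambda=\max_{|v|\leq k}\max\big\{|A_v|_{P^{-1}},|A_v|_Q\big\}.
\end{align*}
Let $\tau$ be the smallest time such that
\begin{align*}
|\Phi_u(\tau,0)|_{P^{-1}}\leq\tfrac12\quad\text{and}\quad|\Phi_u(\tau,0)|_Q\leq\tfrac12\qquad\text{for all admissible }u.
\end{align*}
Such a time exists if and only if $\dot x=A_{u(t)}x$ is exponentially stable uniformly in the admissible controls. This follows from (\ref{ms}), because the equation for the type II Gramian $Q$ with $I$ in place of $C^TC$ provides a common Lyapunov function. We call
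\begin{align*}
\kappa=\Lambda\tau
\end{align*}
the \emph{stiffness ratio} of the pair. It is invariant under changes of coordinates and under the scaling in Section \ref{sec:setting}. From $|\ee^{A\tau}x|_Q\geq\ee^{-\Lambda\tau}|x|_Q$ we see that $\kappa\geq\ln2$.

\begin{thm}\label{thm:upper}
Let $\dot x=A_{u(t)}x$ be exponentially stable uniformly in the admissible controls, and let $(P,Q)$ be an energy pair of (\ref{sys}). For every $1\leq r<n$ there is a time-invariant, control-affine ROM of order $r$, with globally Lipschitz vector fields and linear output, such that
\begin{align*}
\|y-y_r\|_{L^2_T}\leq8\kappa\,s_{r+1}\|u\|_{L^2_T}
\end{align*}
for all admissible $u$ and all $T>0$.
\end{thm}
\begin{proof}
We choose coordinates with $P=I$ and $Q=\diag(s_1^2,\ldots,s_n^2)$. All signals are extended by zero to negative times.\smallskip

\emph{Step 1: two gain estimates.}
We write $x(t,0,u)=\sum_{j\geq0}\Phi_u(t,t-j\tau)x^{(j)}(t)$, where $x^{(j)}(t)$ is the state reached from zero with the restriction of $u$ to $[t-(j+1)\tau,t-j\tau]$. By (\ref{reach}) and Fubini's theorem, $\|x^{(j)}\|_{L^2_T}^2\leq\tau\|u\|_{L^2_T}^2$. As $|\Phi_u(t,t-j\tau)|\leq2^{-j}$, it follows that
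\begin{align}\label{gain1}
\|x(\cdot,0,u)\|_{L^2_T}\leq2\sqrt\tau\,\|u\|_{L^2_T}.
\end{align}
Next, let $\dot e=A_ue+\rho$, $e(0)=0$, with $\rho\in L^2(0,T)$. Then $Ce=\sum_{j\geq0}y^{(j)}$, where $y^{(j)}(t)=\int_{t-(j+1)\tau}^{t-j\tau}C\Phi_u(t,s)\rho(s)\,ds$. The Cauchy--Schwarz inequality and (\ref{obs}) give
\begin{align*}
\|y^{(j)}\|_{L^2_T}^2&\leq\tau\int_0^T\int_{s+j\tau}^\infty|C\Phi_u(t,s)\rho(s)|^2dt\,ds\\
&\leq\tau\int_0^T|\Phi_u(s+j\tau,s)\rho(s)|_Q^2ds\leq\tau4^{-j}\int_0^T|\rho(s)|_Q^2ds.
\end{align*}
Summing over $j$, we obtain
\begin{align}\label{gain2}
\|Ce\|_{L^2_T}\leq2\sqrt\tau\,\|Q^{1/2}\rho\|_{L^2_T}.
\end{align}

\emph{Step 2: a smooth convex storage function.}
Let $\gamma_0=2.1\sqrt\tau$ and
\begin{align*}
V(x_0)=\sup\int_0^T\big(|x(t,x_0,u)|^2-\gamma_0^2|u(t)|^2\big)\,dt,
\end{align*}
where the supremum is over all $T\geq0$ and all admissible $u$. This function is convex, because $x(t,x_0,u)$ is affine in $x_0$. Uniform stability and (\ref{gain1}) give $\|x(\cdot,x_0,u)\|_{L^2_T}\leq K_0|x_0|+2\sqrt\tau\|u\|_{L^2_T}$ for some $K_0$. Since $\gamma_0>2\sqrt\tau$, there is a constant $K$ with $0\leq V(x_0)\leq K|x_0|^2$.

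Along the solution with a constant control $v$, $|v|\leq k$, the definition of $V$ yields
\begin{align*}
V(x_0)\geq\int_0^t\big(|x(s)|^2-\gamma_0^2|v|^2\big)\,ds+V(x(t)).
\end{align*}
For a subgradient $\pi\in\partial V(x_0)$ we have $V(x(t))\geq V(x_0)+\pi^T(x(t)-x_0)$. Dividing by $t$ and letting $t\downarrow0$, we find
\begin{align}\label{subgradient}
\pi^T(A_vx_0+Bv)\leq\gamma_0^2|v|^2-|x_0|^2.
\end{align}

For $\eta\in(0,1)$ let $V_\eta(x)=\min_{x'}\big(V(x')+\frac1{2\eta}|x-x'|^2\big)$ be the Moreau envelope. It is convex, its gradient is Lipschitz, and $\pi=\nabla V_\eta(x)$ belongs to $\partial V(x-\eta\pi)$, see \cite{moreau}. We also have $0\leq V_\eta(x)\leq K|x|^2$. Convexity, applied between $x$ and $x+|x|\dir(\pi)$, therefore gives $|\pi|\leq4K|x|$. For $W_\eta(x)=V_\eta(x)+\frac\eta2|x|^2$, inequality (\ref{subgradient}) at the point $x-\eta\pi$ shows that
\begin{align*}
\nabla W_\eta(x)^T(A_vx+Bv)&\leq\gamma_0^2|v|^2-|x-\eta\pi|^2+\eta\pi^TA_v\pi+\eta x^T(A_vx+Bv)\\
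&\leq\gamma_0^2|v|^2-|x|^2+K_1\eta(|x|^2+|v|^2),
\end{align*}
with $K_1$ independent of $\eta$. We fix a small $\eta$ and set $W=W_\eta/(1-K_1\eta)$. Then $W\geq0$ and $W(0)=0$, the function $W$ is strongly convex with Lipschitz gradient, and
\begin{align}\label{storage}
\nabla W(x)^T(A_vx+Bv)\leq\big(\tfrac94\big)^2\tau|v|^2-|x|^2\qquad\text{for }x\in\R^n,\ |v|\leq k.
\end{align}

\emph{Step 3: the ROM.}
For $x_r\in\R^r$, let $L(x_r)$ be the minimiser of $W$ among all vectors whose first $r$ coordinates are $x_r$. The last $n-r$ components of $\nabla W$ vanish at $L(x_r)$. Since $\nabla W$ is strongly monotone and Lipschitz, the map $L$ is globally Lipschitz. Moreover, $L(0)=0$. We define
\begin{align*}
\dot x_r=\begin{bmatrix}I_r&0\end{bmatrix}\big(A_uL(x_r)+Bu\big),\qquad x_r(0)=0,\qquad y_r=C\begin{bmatrix}x_r\\0\end{bmatrix}.
\end{align*}
The curve $\hat x=L(x_r)$ is locally Lipschitz in time. Because only the first $r$ components of $\nabla W(\hat x)$ can be nonzero, we have $\frac d{dt}W(\hat x)=\nabla W(\hat x)^T(A_u\hat x+Bu)$ almost everywhere. Integration of (\ref{storage}) gives
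\begin{align}\label{gain3}
\|\hat x\|_{L^2_T}\leq\tfrac94\sqrt\tau\,\|u\|_{L^2_T}.
\end{align}

\emph{Step 4: the error.}
Let $\Pi=\diag(I_r,0)$, $\Pi^\perp=I-\Pi$ and $e=x-\Pi\hat x$. Then $Ce=y-y_r$, $e(0)=0$ and $\dot e=A_ue+\rho$ with
\begin{align*}
\rho=\Pi^\perp A_u\Pi\hat x-\Pi A_u\Pi^\perp\hat x+\Pi^\perp Bu.
\end{align*}
Both projections are orthogonal for the Euclidean and for the $Q$-inner product, and $|\Pi^\perp z|_Q\leq s_{r+1}|\Pi^\perp z|$ for all $z$. Using $|A_u|\leq\Lambda$ for the first term and $|A_u|_Q\leq\Lambda$ for the second, we get
\begin{align*}
|\Pi^\perp A_u\Pi\hat x|_Q\leq s_{r+1}\Lambda|\Pi\hat x|,\qquad|\Pi A_u\Pi^\perp\hat x|_Q\leq s_{r+1}\Lambda|\Pi^\perp\hat x|.
\end{align*}
These two vectors are orthogonal. By (\ref{minimal}) we have $0\leq P_0\leq I$, so $BB^T=-AP_0-P_0A^T$ implies $|B|^2\leq2\Lambda$. Altogether,
\begin{align*}
|\rho|_Q\leq s_{r+1}\big(\Lambda|\hat x|+\sqrt{2\Lambda}\,|u|\big).
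\end{align*}
With (\ref{gain2}) and (\ref{gain3}) it follows that
\begin{align*}
\|y-y_r\|_{L^2_T}\leq\big(\tfrac92\kappa+2\sqrt{2\kappa}\big)s_{r+1}\|u\|_{L^2_T}.
\end{align*}
Since $\kappa\geq\ln2$, we have $2\sqrt{2\kappa}\leq\frac72\kappa$, and the claim follows.
\end{proof}

The bound requires neither (\ref{ms}) nor a gap between $s_r$ and $s_{r+1}$, and its constant does not depend on the dimensions. The next theorem shows that no ROM of the form (\ref{rom}) can improve the dependence on $\kappa$, even if (\ref{ms}) is assumed and $s_{r+1}$ is replaced by the whole tail.

\begin{thm}\label{thm:sharp}
Let $k>0$, $r\geq2$ and $\lambda\geq10^5$. There is a system (\ref{sys}) of order $n=r+3$ with $r+2$ inputs and one output, which satisfies (\ref{ms}) and has an energy pair with
\begin{align*}
s_1=s_2=28,\qquad s_3=\ldots=s_n=\frac{28}\lambda,\qquad\frac\lambda3\leq\kappa\leq21\lambda,
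\end{align*}
such that $\E_r\geq\frac1{75}$. In particular, $\E_r\geq\kappa s_{r+1}/44100$.
\end{thm}
\begin{proof}
We may assume that $k=1$. Let $d=r+1$. We consider the state $x=(\chi,\zeta,\xi)\in\R\times\R^d\times\R$, the control $(u_0,u)\in\R\times\R^d$ and the system
\begin{align*}
\dot\chi=-2\chi+2u_0,\qquad\dot\zeta=\lambda\big(-\zeta+4\sqrt2\,\chi u\big),\qquad\dot\xi=-2\xi+\sqrt2\,u^T\zeta,\qquad y=2\xi.
\end{align*}
Here $A=\diag(-2,-\lambda I,-2)$ and all $N_i$ are strictly lower triangular, so (\ref{ms}) holds.

Let $x(0)=0$ and let $E$ be the $L^2_t$-norm of an admissible control. On $[0,t]$ we obtain successively $|\chi|\leq E$, $|\zeta|\leq4\sqrt2E$ and $|\xi|\leq4E$. Hence (\ref{reach}) holds with $P=49I$.

For $B=0$ and the initial state $(\chi_0,\zeta_0,\xi_0)$, we obtain successively
\begin{equation}\label{decay}
\begin{aligned}
|\chi(t)|&=\ee^{-2t}|\chi_0|,\\
|\zeta(t)|&\leq\ee^{-\lambda t}|\zeta_0|+6\ee^{-2t}|\chi_0|,\\
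|\xi(t)|&\leq\ee^{-2t}\big(|\xi_0|+\tfrac2\lambda|\zeta_0|+9t|\chi_0|\big).
\end{aligned}
\end{equation}
Therefore $\|2\xi\|_{L^2(0,\infty)}\leq|\xi_0|+\frac2\lambda|\zeta_0|+3.2|\chi_0|$. By the Cauchy--Schwarz inequality, (\ref{obs}) holds with $Q=16\diag(1,\lambda^{-2}I,1)$. This gives the stated singular values.

In both norms, $A$ has norm $\lambda$ and $A_v-A$ has norm at most $4\sqrt2\lambda$ for $|v|\leq1$. So $\lambda\leq\Lambda\leq7\lambda$. By (\ref{decay}), the transition matrix over time $t$ is bounded by $(11+9t)\ee^{-2t}$ in both norms, which gives $\tau\leq3$. The eigenvalue $-2$ of $A$ gives $\tau\geq\frac12\ln2>\frac13$. This proves the bounds on $\kappa$.

It remains to estimate $\E_r$. We apply $(u_0,u)=(1,0)$ up to the time $t_0=\frac12\ln2$, at which $x(t_0)=(\frac12,0,0)$. Afterwards we use the admissible controls $(u_0,u)=\frac12(1,\tilde u)$ with $|\tilde u|\leq1$. Then $\chi$ remains equal to $\frac12$, and $(\zeta,\xi)$ follows (\ref{core}) with the control $\tilde u$ and with $\alpha=0$, $F=-I$, $G=\sqrt2I$. Any ROM of order at most $r=d-1$, restricted to these controls and started at $t_0$, is a ROM for (\ref{core}). Since admissible controls have $L^2_T$-norm at most $\sqrt T$, Proposition \ref{prop:lower}(i) shows that its error gain is at least $\frac1{75}$. Finally, $\kappa s_{r+1}\leq21\cdot28=588$ and $75\cdot588=44100$.
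\end{proof}

\begin{remark}
Theorem \ref{thm:upper} is an existence result, since the storage function is not explicit, and its ROM is in general not bilinear. We do not claim the same bound for a bilinear ROM. For $r=1$, Corollary \ref{cor:main} shows that the factor in front of $s_2$ cannot be bounded, but we have not determined its exact growth in $\kappa$.
\end{remark}

\section{Conclusions}

For bounded controls, the type II Gramians provide both global energy bounds and an $\mathcal H_\infty$-error bound. We have shown that the first property does not imply the second for any method that produces locally Lipschitz state space models. A single-input single-output system satisfying the type II assumptions can have almost the energies of a linear system for which one state suffices, while the removal of any state causes a fixed error. Gramians that certify the error in the classical way must therefore overestimate the energies of some systems by an arbitrarily large factor. For uniformly exponentially stable systems, energy bounds guarantee the error gain $8\kappa s_{r+1}$ with a nonlinear ROM. For every $r\geq2$ this is optimal in the worst case up to an absolute constant.

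\end{document}
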